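# Near-Linear Burn-in Without Separability for Bounded, Strongly Convex Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples a generative model needs before each of its $p$ parameters can be estimated at the classical rate. We consider exponential families with bounded sufficient statistics, whose Fisher information is bounded below by a constant on a known convex set containing a unit ball around the true parameter. We assume no separability, incoherence or bounds on higher derivatives. Maximum likelihood needs order $p^2/\log p$ samples, in the worst case, to reach the $\ell_\infty$ rate $\sqrt{\log p/n}$. We show that order $p\log p$ samples suffice for a new estimator, which solves the likelihood equations with random *complex* weights and averages the solutions. From that sample size on, it also attains the Cramér–Rao variance asymptotically in every direction. No estimator reaches the $\ell_\infty$ rate throughout this class with $o(p/\log p)$ samples, so the burn-in is optimal up to logarithmic factors. The results apply to bounded-degree Ising models with a known graph at any fixed temperature, and to differential parameter estimation. Our guarantees are statistical, and we make no claim about running time.

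## 1 Introduction

In the generative approach to classification, one fits a distribution to each class and reads off the classifier from the fitted parameters. Ng and Jordan [11] showed that, for naive Bayes, this approach nears its asymptotic behavior after very few samples. We call the sample size that an estimator needs to reach its asymptotic rate its *burn-in*.

Prasad, Niculescu-Mizil and Ravikumar [13] sought to extend this picture to general exponential families. They traced the short burn-in of naive Bayes to the separability of its loss. They quantified separability by an $\ell_\infty$ bound on the Taylor remainder of the gradient, and proved $\ell_\infty$ rates from that bound and a bound on the $\ell_\infty$ operator norm of the inverse Hessian. In their non-separable examples the burn-in is quadratic: $s^2\log p$ for $s$-sparse logistic regression, and $d^2\log p$ for Gaussian graphical models of degree $d$. This leaves a basic question. If a generative model is not separable, is a quadratic burn-in a property of the model, or only of the estimator?

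Existing answers depend on smoothness. Portnoy [12] proved that the maximum likelihood estimator (MLE) is asymptotically normal when $p^2/n\to0$, under conditions on higher directional moments. He also showed by example that this scaling can be necessary. Spokoiny [15] gives finite-sample expansions under bounds on higher derivatives. Lin, Su, Mou, Ding and Wainwright [9] showed that the jackknife lowers the requirement to $n\gtrsim p^{3/2}$ for sufficiently regular estimating equations. Iterated bootstrap and Taylor expansion methods [7, 8] approach linear sample sizes, but require control of more and more derivatives as they do so. Such control is not available in general: in the class we study, the third derivative of the log-partition function can have norm of order $\sqrt p$ (Section 5).

We answer the question assuming only bounded statistics and a lower bound on the Fisher information near the truth (Assumption 1). With that lower bound held constant, our results are as follows.

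- **A near-linear burn-in (Theorem 1).** Once $n\gtrsim p\log p$, a complex-weighted likelihood estimator has $\ell_\infty$ error $O(\sqrt{\log p/n})$. It is also asymptotically efficient in every direction. This is our main result.
- **The rate of the MLE (Theorem 2).** Portnoy's expansion holds without his moment conditions. It gives $\ell_\infty$ error $O(\sqrt{\log p/n}+p/n)$.
- **Lower bounds (Theorem 3).** In one family of the class, the term $p/n$ is attained by the MLE, and every estimator has worst-case error $\Omega(\min\{1,\sqrt p/n\})$.

For this class, then, the quadratic burn-in belongs to the estimator, and the burn-in that belongs to the model is linear up to logarithms.

Our estimator draws on several earlier ideas. Random positive weights on the likelihood are the weighted likelihood bootstrap of Newton and Raftery [10]. Cancelling a bias with imaginary noise is the device of Stefanski [16] for functions of a normal mean. On polynomial functionals, our weights reproduce the unbiased estimators of Halmos [5] up to normalization. What is new here is that the complex-weighted likelihood equations can be solved, and the correct solution recognized from the data, without any smoothness assumption.

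## 2 Background and Setup

Let $h$ be a probability measure on a space $\mathcal X$, and let $\phi:\mathcal X\to[-1,1]^p$ be measurable. We consider the family
$$dP_\theta=\exp\big(\langle\theta,\phi\rangle-A(\theta)\big)\,dh ,$$
with mean $\mu(\theta)=\nabla A(\theta)$ and Fisher information $\Gamma(\theta)=\nabla^2A(\theta)$. We observe independent samples $X_1,\dots,X_n$ from $P_{\theta^*}$. We write $\mu^*=\mu(\theta^*)$, $\Gamma=\Gamma(\theta^*)$ and $\hat\mu=\frac1n\sum_i\phi(X_i)$. Unmarked norms are Euclidean or operator norms.

**Assumption 1.** There is a known closed convex set $\Theta\subset\mathbb R^p$ such that $\Gamma(\theta)\succeq\gamma I$ for all $\theta\in\Theta$, where $\gamma>0$. The set $\Theta$ contains the Euclidean unit ball centered at $\theta^*$.

Necessarily $\gamma\le1$ and $\Gamma\preceq pI$. Our effective dimension is
$$Q=1+4p/\gamma .$$
We use two consequences of the assumption. First, for $\theta,\theta'\in\Theta$ we have $\gamma\|\theta-\theta'\|^2\le\langle\theta-\theta',\mu(\theta)-\mu(\theta')\rangle$ and $\|\mu(\theta)-\mu(\theta')\|\le2\sqrt p$. The inner product is the symmetrized Kullback–Leibler divergence, so
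$$\|\theta-\theta'\|\le Q,\qquad \mathrm{KL}(P_\theta\,\|\,P_{\theta'})\le Q. \tag{1}$$
Second, for $\theta\in\Theta$ the coordinates of
$$\Psi_\theta(x)=\big(1,\ \Gamma(\theta)^{-1/2}(\phi(x)-\mu(\theta))\big)\in\mathbb R^{p+1}$$
are orthonormal in $L^2(P_\theta)$, and $\|\Psi_\theta(x)\|^2\le Q$. Hence every complex affine function $V$ of $\phi$ satisfies
$$\sup_x|V(x)|^2\le Q\,\mathbb E_\theta|V|^2. \tag{2}$$

The MLE $\hat\theta$ is the minimizer over $\Theta$ of $\mathcal L_n(\theta)=A(\theta)-\langle\theta,\hat\mu\rangle$. We compare estimation errors with the efficient linear term
$$\zeta=\Gamma^{-1}(\hat\mu-\mu^*),$$
whose covariance is the Cramér–Rao bound $\Gamma^{-1}/n$.

## 3 Complex-Weighted Likelihood

Let $w=2e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/2\pi$ on $[0,2\pi]$. Then $\mathbb Ew=1$ and $\mathbb Ew^k=0$ for all $k\ge2$. Therefore
$$\mathbb Ef(w)=f(0)+f'(0) \tag{3}$$
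for every $f$ holomorphic on a neighborhood of the disc $|w|\le2$. A sample carrying such a weight has, on average, only a first-order effect.

Draw independent copies $w_1,\dots,w_n$ of $w$, independently of the data. We look for a complex affine function $s(x)=c+\theta^\top\phi(x)$, with $(c,\theta)\in\mathbb C^{1+p}$, such that
$$\int(1,\phi)\,e^{s}\,dh=\frac1n\sum_{i=1}^nw_i\,\big(1,\phi(X_i)\big). \tag{4}$$
With all weights equal to one, these are the usual likelihood equations. Over the complex numbers they may have many solutions, and we select one as follows.

**Definition 1.** The function $s=c+\theta^\top\phi$ is *tame* if
$$\operatorname{Re}\theta\in\Theta,\qquad\int e^{\operatorname{Re}s}\,dh\ge\frac12,\qquad\int\exp\big(\operatorname{Re}s+20\log n\,|\operatorname{Im}s|\big)\,dh\le n^8 .$$

The last condition says that the phase of $e^s$ is small, except on a set of negligible mass. None of the three conditions involves $\theta^*$.

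**Lemma 1.** Under Assumption 1, if $n\ge Q$, then (4) has at most one tame solution.

**Definition 2.** Let $\theta^w=\operatorname{Re}\theta$ if (4) has a tame solution $c+\theta^\top\phi$, and let $\theta^w=\hat\theta$ otherwise. The *complex-weighted estimator* is the average over the weights,
$$\check\theta=\mathbb E\,[\,\theta^w\mid X_1,\dots,X_n\,].$$

The estimator needs no pilot estimate, no sample splitting and no knowledge of $\gamma$.

## 4 General Framework: $\ell_\infty$-convergence

### 4.1 The complex-weighted estimator

**Theorem 1.** There are absolute constants $C_0,C$ such that the following holds under Assumption 1, whenever $n\ge2$ and $n\ge C_0Q\log n$.

(a) We have
$$\mathbb E\|\check\theta-\theta^*\|_\infty\le C\sqrt{\frac{\log 2p}{\gamma n}} .$$
Moreover, for $\delta\in[1/n,1/2]$, with probability at least $1-\delta$,
$$\|\check\theta-\theta^*\|_\infty\le C\sqrt{\frac{\log(2p/\delta)}{\gamma n}} .$$

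(b) For every $v\in\mathbb R^p$,
$$\mathbb E\,\langle v,\check\theta-\theta^*-\zeta\rangle^2\le C\,\frac Qn\cdot\frac{v^\top\Gamma^{-1}v}{n}.$$

The sample size condition forces $Q/n\to0$ as $n\to\infty$. After normalization, the summands of $\langle v,\zeta\rangle$ are bounded by $\sqrt Q$, so Lindeberg's condition holds. Thus, along any sequence of models and nonzero directions satisfying the hypotheses with $n\to\infty$,
$$\frac{\sqrt n\,\langle v,\check\theta-\theta^*\rangle}{\sqrt{v^\top\Gamma^{-1}v}}\Rightarrow\mathcal N(0,1),$$
and the second moment of the left side tends to one.

The proof inserts the weighted samples one at a time. By (3), the solution of (4) then moves almost as a martingale. Martingale concentration keeps the complex log-likelihood ratio small at nearly every point of $\mathcal X$, and this is what is needed to solve the equations at the next step. In this way the weights supply the regularity that is usually assumed.

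### 4.2 Maximum likelihood

**Theorem 2.** Under Assumption 1 there is a constant $C_\gamma$, depending only on $\gamma$, such that for all $n$,
$$\mathbb E\|\hat\theta-\theta^*-\zeta\|\le C_\gamma\frac pn,\qquad \mathbb E\|\hat\theta-\theta^*\|_\infty\le C_\gamma\Big(\sqrt{\frac{\log 2p}{n}}+\frac pn\Big).$$

Summing Theorem 1(b) over the coordinates also gives a remainder of Euclidean size $p/n$. The difference lies in how it is distributed. The remainder of $\check\theta$ is of order at most $\sqrt p/n$ in each direction, while that of the MLE can concentrate on one coordinate, as we show next.

### 4.3 Lower bounds

Let $p=2m+1$ with $m\ge2$. Consider the naive Bayes model for a label $y\in\{\pm1\}$ and features $z\in\{\pm1\}^m$, written in canonical parameters $\theta=(J,\alpha,\beta)$:
$$P_\theta(y,z)\propto\exp\Big(Jy+\sum_{j=1}^m(\alpha_j+\beta_jy)z_j\Big). \tag{5}$$
The coordinate $J$ is the intercept of the Bayes classifier. Let $\Theta$ be the ball of radius $2$ centered at the origin.

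**Theorem 3.** There are absolute constants $\gamma_0,c,C>0$ such that the family (5) satisfies Assumption 1 with $\gamma=\gamma_0$ for every $\|\theta^*\|\le1$, and the following hold.

(a) For every $n$ and every estimator $\tilde\theta=(\tilde J,\tilde\alpha,\tilde\beta)$,
$$\sup_{\|\theta^*\|\le1}\mathbb E|\tilde J-J^*|\ge c\min\Big\{1,\frac{\sqrt p}{n}\Big\},\qquad\sup_{\|\theta^*\|\le1}\mathbb E\|\tilde\theta-\theta^*\|_\infty\ge c\min\Big\{1,\sqrt{\frac{\log p}{n}}\Big\}.$$

(b) Let $\theta^*=(\operatorname{artanh}\frac12,0,0)$ and $Cp\le n\le p^2/C$. Then the MLE satisfies $\hat J-J^*\ge p/(5n)$ with probability at least $0.9$.

Part (a) uses the mixture method of Ingster [6]. Part (b) is an instance of Portnoy's phenomenon, and of the intercept bias known in discriminant analysis with unbalanced classes [14]. We include both to show that Theorems 1 and 2 are sharp in their own class. In particular, a single coordinate cannot be estimated at rate $n^{-1/2}$ throughout the class when $n=o(p)$.

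To summarize, fix $\gamma\le\gamma_0$ and a sufficiently large constant $K=K(\gamma)$. Define the burn-in of an estimator as the least $n_0$ such that, for all $n\ge n_0$, its expected $\ell_\infty$ error is at most $K\sqrt{\log p/n}$ in every model satisfying Assumption 1. For large odd $p$, comparing the bounds above with this threshold gives the following.

| Estimator | Burn-in |
|---|---|
| Maximum likelihood | $\Theta(p^2/\log p)$ |
| Complex-weighted | $O(p\log p)$ |
| Any estimator | $\Omega(p/\log p)$ |

## 5 $\ell_\infty$-rates for Generative Models

### 5.1 Ising models and mixtures

**Lemma 2.** Let $\|\theta^*\|_\infty\le B$ and $\Theta=[-B-1,B+1]^p$. Assumption 1 holds in each of the following cases.

(a) The family is the Ising model on a known graph of maximum degree $D$, with statistics $x_u$ for the vertices and $x_ux_v$ for the edges. Here $\gamma$ depends only on $D$ and $B$.

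(b) The statistic is $\phi(x)=x\in\{\pm1\}^p$, and $h$ is any mixture of product distributions whose coordinate means lie in $[-\frac12,\frac12]$. Here $\gamma$ depends only on $B$.

Strong convexity bounds of type (a) are well known; see for example [1].

**Corollary 1.** Consider an Ising model on a known graph with $N\ge2$ vertices and maximum degree $D$, with fields and couplings bounded by $B$. If $n\ge C_{D,B}\,N\log N$, then $\check\theta$ has expected $\ell_\infty$ error $O(\sqrt{\log N/n})$. As $n\to\infty$, each linear combination of its coordinates is asymptotically normal with the Cramér–Rao variance.

This is Theorem 1 with $N\le p\le(D+1)N$. The new content is efficiency at every temperature. The rate alone is available from $O(\log N)$ samples by nodewise methods [17], which do not attain the Cramér–Rao variance in general. At high temperature it is also available by inverting the moment map [4].

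Case (b) shows how far Assumption 1 is from smoothness. Let $h$ put weight $1-1/p$ on the uniform distribution and weight $1/p$ on the product distribution with all means $\frac12$. At $\theta^*=0$ the eigenvalues of $\Gamma$ are of constant order. The third cumulant of $p^{-1/2}\sum_jx_j$, however, is $\sqrt p/8+O(1)$.

### 5.2 Differential parameter estimation

Suppose two classes have parameters $\theta_0^*$ and $\theta_1^*$ in the same family. As in [13], the target is $\theta^*_{\rm diff}=\theta_1^*-\theta_0^*$, the coefficient vector of the Bayes classifier.

**Corollary 2.** Let $p\ge2$ and let both parameters satisfy Assumption 1. Suppose we have $n\ge2$ samples from each class, with $n\ge C_0Q\log n$. With probability at least $1-2/p$,
$$\|\check\theta_1-\check\theta_0-\theta^*_{\rm diff}\|_\infty\le\tau:=C\sqrt{\frac{\log p}{\gamma n}} .$$
On this event, setting to zero the entries of $\check\theta_1-\check\theta_0$ of magnitude at most $\tau$ gives an estimate supported within the support of $\theta^*_{\rm diff}$. If that support has size $s$, the estimate has $\ell_2$ error at most $2\tau\sqrt s$.

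The first claim is Theorem 1(a) with $\delta=1/p$, applied to each class. For the second, thresholding removes every coordinate outside the support and leaves error at most $2\tau$ on the others. Neither class parameter needs to be sparse.

## 6 Conclusion

For exponential families satisfying Assumption 1, the optimal worst-case burn-in is linear in the number of parameters up to logarithmic factors, while that of maximum likelihood is quadratic up to a logarithm.

Several questions remain. Our bounds on the optimal burn-in differ by a factor of $\log^2p$. Computing $\check\theta$ requires the partition function at complex arguments, and we have not studied its complexity. Our proofs do not cover unbounded statistics, sparse models with $p>n$, or discriminative losses with an unknown covariate distribution.

## A Proof of Lemma 1

*Proof.* Let $s_0,s_1$ be tame solutions. Put $V=s_1-s_0$ and $s_t=s_0+tV$ for $t\in[0,1]$. Since $\phi$ is real, the conjugate $\overline V$ is also affine in $\phi$. Both functions solve (4), so
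$$0=\int\overline V\,(e^{s_1}-e^{s_0})\,dh=\int_0^1\!\!\int|V|^2e^{s_t}\,dh\,dt. \tag{6}$$
We show that the real part of the right side is positive unless $V=0$.

Let $a_t\in\Theta$ be the slope of $\operatorname{Re}s_t$, and let $Z_t=\int e^{\operatorname{Re}s_t}dh$. Convexity of $A$ gives
$$A(a_t)\ge(1-t)A(a_0)+tA(a_1)-t\,\mathrm{KL}(P_{a_0}\|P_{a_1}).$$
With (1), this gives $Z_t\ge Z_0^{1-t}Z_1^te^{-tQ}\ge e^{-tQ}/2$. Hence $\int_0^1Z_t\,dt\ge1/(4Q)$. By (2),
$$\int_0^1\!\!\int|V|^2e^{\operatorname{Re}s_t}\,dh\,dt\ge\frac{\sup|V|^2}{4Q^2}.$$

The last integral in Definition 1 is a convex function of $s$. Every $s_t$ therefore satisfies the same bound, and Markov's inequality gives
$$\int_{|\operatorname{Im}s_t|>1}e^{\operatorname{Re}s_t}\,dh\le n^{-12}.$$
Now use $\cos b\ge\frac12-\frac32\mathbf 1\{|b|>1\}$ in the real part of (6):
$$0\ge\sup|V|^2\Big(\frac1{8Q^2}-\frac3{2n^{12}}\Big).$$
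The bracket is positive because $n\ge Q\ge5$. So $V=0$, and since $\Gamma\succ0$, the coefficients of $s_0$ and $s_1$ agree. $\square$

## B Proof of Theorem 1

We proceed in four stages.

- We solve the equations locally around any point where the log-likelihood ratio is small (Lemma 3).
- We compute the effect of inserting one weighted sample (Lemma 4).
- We insert all $n$ samples and show that the result is, with high probability, the tame solution.
- We average over the weights.

Throughout, $C$ denotes an absolute constant that may change between lines, and $\omega=Q/n$. By taking $C_0$ large, we may assume that $n$ is as large, and $\omega\log n$ as small, as any absolute constant requires. The symbol $\mathbb E_*$ integrates over a variable $x\sim P_{\theta^*}$, with the data and weights held fixed. The symbol $\mathbb E$ integrates over the data and weights.

Let $\Psi=\Psi_{\theta^*}$, with coordinates indexed by $0,\dots,p$, so that $\mathbb E_*\Psi=e_0$. For $u\in\mathbb C^{p+1}$ define
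$$T_u=u^\top\Psi,\qquad M(u)=\mathbb E_*[\Psi e^{T_u}],\qquad H(u)=\mathbb E_*[\Psi\Psi^\top e^{T_u}].$$
Then $\mathbb E_*|T_u|^2=\|u\|^2$ and $|T_u|\le\sqrt Q\|u\|$. The map $M$ is entire, and its Jacobian $H$ is a complex symmetric matrix.

The affine function $s=\log(dP_{\theta^*}/dh)+T_u$ has slope $\theta^*+\Gamma^{-1/2}u_{1:p}$. It solves (4) exactly when
$$M(u)=\frac1n\sum_{i=1}^nw_i\Psi(X_i). \tag{7}$$
Set $\Lambda=200\log n$, and call $u$ *good* if $\mathbb E_*e^{\Lambda|T_u|}\le n^8$.

**Lemma 3.** Let $u$ be good, and let $r=1/(20\sqrt Q)$.

(i) For all $v\in\mathbb C^{p+1}$, we have $\mathbb E_*\big[|T_v|^2|e^{T_u}-1|\big]\le\|v\|^2/8$. Consequently,
$$\|H(u)-I\|\le\tfrac18,\qquad \mathbb E_*\big[|T_v|^2|e^{T_u}|\big]\le\tfrac98\|v\|^2 .$$

(ii) There is a holomorphic map $d$ on $\{\|y\|<r/2\}$ such that $M(u+d(y))=M(u)+y$ and $\|d(y)\|\le\frac43\|y\|$.

*Proof.* (i) On the set $\{|T_u|\le0.1\}$ we have $|e^{T_u}-1|\le0.11$. Its complement contributes at most
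$$Q\|v\|^2\,\mathbb E_*\big[e^{|T_u|}\mathbf 1\{|T_u|>0.1\}\big]\le Q\|v\|^2n^8e^{-0.1(\Lambda-1)}\le2n^{-11}\|v\|^2 .$$
This proves the first claim. The bound on $H(u)-I$ follows from Cauchy–Schwarz, because $a^\top(H(u)-I)b=\mathbb E_*[T_aT_b(e^{T_u}-1)]$. The last bound follows from $|e^{T_u}|\le1+|e^{T_u}-1|$.

(ii) If $\|d\|\le r$, then $|T_d|\le1/20$, so
$$|e^{T_{u+d}}-1|\le|e^{T_u}-1|+(e^{1/20}-1)|e^{T_u}| .$$
By (i) and Cauchy–Schwarz, $\|H(u+d)-I\|\le1/4$. The map
$$d\mapsto y+d-M(u+d)+M(u)$$
is therefore a $\frac14$-contraction of the ball $\|d\|\le r$ into itself. Its fixed point satisfies $\|d\|\le\|y\|+\|d\|/4$. The iterates started at zero are holomorphic in $y$ and converge uniformly, so the fixed point is holomorphic in $y$. $\square$

**Lemma 4.** Fix a good $u$. Let $X\sim P_{\theta^*}$ and $w$ be independent. Put $y=(w\Psi(X)-e_0)/n$ and $d=d(y)$. For every unit vector $v\in\mathbb C^{p+1}$,
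$$\|d\|\le\frac{4\sqrt Q}n,\qquad\|\mathbb Ed\|\le\frac{C\sqrt Q}{n^2},\qquad\mathbb E|v^\top d|^2\le\frac{16}{n^2}, \tag{8}$$
$$\mathbb E|v^\top(d-y)|^2\le\frac C{n^2}\Big(\omega^2+\mathbb E_*\big[|T_v|^2|e^{T_u}-1|^2\big]\Big). \tag{9}$$

*Proof.* For all $|w|\le2$ we have $\|y\|\le3\sqrt Q/n<r/2$. So $d$ is well defined, and the first bound in (8) holds.

*The mean.* For fixed $X$, the vector $d$ is holomorphic in $w$ on a neighborhood of the disc $|w|\le2$. Writing $Dd$ for the Jacobian of the map in Lemma 3(ii), identity (3) gives
$$\mathbb E[d\mid X]=d(-e_0/n)+\tfrac1nDd(-e_0/n)\,\Psi(X).$$
This expression is affine in $\Psi(X)$, whose mean is $e_0$. With $f(t)=d(te_0)$, we obtain
$$\mathbb Ed=f(-1/n)+f'(-1/n)/n .$$
The right side is the first-order Taylor approximation to $f(0)=0$ from the point $-1/n$. The function $f$ is holomorphic and bounded by $r$ on $|t|<r/2$. Since $1/n\le r/4$, Cauchy's estimate gives $\|f''\|\le32/r$ on $|t|\le1/n$. Hence $\|\mathbb Ed\|\le16/(rn^2)$, which is the second bound in (8).

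*The second moment.* Let $g(t)=e^t-1-t$, so that $|g(T_d)|\le|T_d|^2$. The equation defining $d$ reads
$$y=H(u)d+\mathbb E_*[\Psi e^{T_u}g(T_d)].$$
Put $a=H(u)^{-1}v$, so that $\|a\|\le8/7$. By the symmetry of $H(u)$,
$$v^\top d=a^\top y-\rho,\qquad\rho:=\mathbb E_*[T_ae^{T_u}g(T_d)]. \tag{10}$$
For any fixed vector $b$, Minkowski's inequality gives $(\mathbb E|b^\top y|^2)^{1/2}\le3\|b\|/n$.

Let $\sigma^2$ be the supremum of $\mathbb E|b^\top d|^2$ over unit vectors $b$. By Cauchy–Schwarz and Lemma 3(i),
$$|\rho|^2\le\mathbb E_*\big[|T_a|^2|T_d|^2|e^{T_u}|\big]\;\mathbb E_*\big[|T_d|^2|e^{T_u}|\big]\le\frac{18Q}{n^2}\,\mathbb E_*\big[|T_a|^2|T_d|^2|e^{T_u}|\big].$$
For each fixed $x$ we have $\mathbb E|T_d(x)|^2\le\sigma^2Q$. Therefore
$$\mathbb E|\rho|^2\le18\,\omega^2\sigma^2\cdot\tfrac98\|a\|^2\le36\,\omega^2\sigma^2 .$$
Taking the supremum over $v$ in (10) gives $\sigma\le24/(7n)+6\omega\sigma$. As $\omega$ is small, $\sigma\le4/n$. This completes (8).

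Finally, $v^\top(d-y)=(a-v)^\top y-\rho$. By Bessel's inequality,
$$\|a-v\|\le\tfrac87\|(H(u)-I)v\|=\tfrac87\big\|\mathbb E_*[\Psi T_v(e^{T_u}-1)]\big\|\le\tfrac87\Big(\mathbb E_*\big[|T_v|^2|e^{T_u}-1|^2\big]\Big)^{1/2}.$$
Together with the bound on $\mathbb E|\rho|^2$, this proves (9). $\square$

**Inserting the samples.** Let $y_i=(w_i\Psi(X_i)-e_0)/n$, and start from the good point $u_0=0$, for which $M(u_0)=e_0$. If $u_{i-1}$ is good, let $d_i=d(y_i)$, using the map of Lemma 3 at $u_{i-1}$. Otherwise let $d_i=0$. Set $u_i=u_{i-1}+d_i$.

The process stops at the first point that is not good. So if $u_n$ is good, then all earlier points are good, and $M(u_n)=e_0+\sum_iy_i$. This is equation (7).

The bounds (8) hold for $d_i$ conditionally on the past. Let $v$ be a unit vector and let $t$ be real with $|t|\le n/(4\sqrt Q)$. Applying $e^z\le1+z+z^2$, valid for $|z|\le1$, at each step gives
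$$\mathbb Ee^{t\operatorname{Re}v^\top u_i}\le\exp\Big(\frac{C|t|\sqrt Q}n+\frac{16t^2}n\Big)\le Ce^{17t^2/n}.$$
The last inequality uses $Q\le n$. Apply this bound to $\pm v$ and $\pm\mathrm iv$, and use $|z|\le2\max\{|\operatorname{Re}z|,|\operatorname{Im}z|\}$. We obtain, for every fixed $v\in\mathbb C^{p+1}$, every $i\le n$ and every $t\ge0$,
$$\mathbb Ee^{t|v^\top u_i|}\le C\exp\big(Ct^2\|v\|^2/n\big)\qquad\text{whenever }t\|v\|\le\frac n{8\sqrt Q}. \tag{11}$$

Take $v=\Psi(x)$ and $t=\Lambda$ in (11), which is allowed because $\omega\log n$ is small. Integrating over $x$,
$$\mathbb E\,\mathbb E_*e^{\Lambda|T_{u_n}|}\le Ce^{C\Lambda^2\omega}\le n .$$
By Markov's inequality, $u_n$ is good with probability at least $1-n^{-7}$.

Next take $v=e_j$ and $t=\sqrt{n\log n}$ in (11), and use a union bound over $j$. With probability at least $1-n^{-7}$,
$$\|u_n\|^2\le C(p+1)\frac{\log n}n\le\gamma .$$

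On the intersection of these two events, $s=\log(dP_{\theta^*}/dh)+T_{u_n}$ solves (4). It is tame, for the following reasons.

- The real part of its slope is within $\|u_n\|/\sqrt\gamma\le1$ of $\theta^*$, and so lies in $\Theta$.
- Lemma 3(i) with $v=e_0$ gives $\int e^{\operatorname{Re}s}dh=\mathbb E_*|e^{T_{u_n}}|\ge7/8$.
- Since $1+20\log n\le\Lambda$, the last condition of Definition 1 follows from goodness.

Define $U=\Gamma^{-1/2}\operatorname{Re}(u_n)_{1:p}$. By Lemma 1, $\theta^w=\theta^*+U$ with probability at least $1-2n^{-7}$. In all cases, $\|\theta^w-\theta^*\|\le n$ by (1), and $\|U\|\le4\sqrt{Q/\gamma}\le4n$. Let $\bar U=\mathbb E[U\mid X_1,\dots,X_n]$. Jensen's inequality gives
$$\mathbb E\|\check\theta-\theta^*-\bar U\|^2\le\mathbb E\|\theta^w-\theta^*-U\|^2\le50n^{-5}. \tag{12}$$

**Proof of (a).** Each coordinate of $U$ has the form $\operatorname{Re}v^\top u_n$ with $\|v\|^2\le1/\gamma$. By Jensen's inequality and (11),
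$$\mathbb Ee^{t\|\bar U\|_\infty}\le Cp\,e^{Ct^2/(\gamma n)}\qquad\text{for }0\le t\le\frac{\sqrt\gamma\,n}{8\sqrt Q}.$$
For the expectation bound, take $t=\sqrt{\gamma n\log2p}$ and use Jensen's inequality again. For the tail bound, take $t=\sqrt{\gamma n\log(2p/\delta)}$ and use Markov's inequality. Both choices are admissible because $2p/\delta\le n^2$.

By (12), $\|\check\theta-\theta^*-\bar U\|$ has mean at most $1/n$, and it exceeds $1/n$ with probability at most $50n^{-3}\le\delta/2$. This proves (a).

**Proof of (b).** Since $\omega$ is small, every $T\in\mathbb C$ satisfies
$$|e^T-1|^2\le|T|^2e^{2|T|}\le C\omega\,e^{|T|/\sqrt\omega}.$$
Apply (11) with $v=\Psi(x)$ and $t=1/\sqrt\omega$. For every $x$ and every $i$,
$$\mathbb E|e^{T_{u_i}(x)}-1|^2\le C\omega .$$
Let $y_i'=y_i\mathbf 1\{u_{i-1}\text{ is good}\}$, which has conditional mean zero. For every fixed $a\in\mathbb C^{p+1}$, (9) and the last display give
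$$\mathbb E|a^\top(d_i-y_i')|^2\le C\omega\|a\|^2/n^2 .$$
By (8), the conditional mean of $d_i-y_i'$ has norm at most $C\sqrt Q/n^2$. Subtracting these means and using the orthogonality of martingale differences, we get
$$\mathbb E\Big|a^\top\Big(u_n-\sum_iy_i'\Big)\Big|^2\le\frac{CQ}{n^2}\|a\|^2. \tag{13}$$
The vector $\sum_i(y_i-y_i')$ has norm at most $3\sqrt Q$, and it vanishes outside an event of probability $n^{-7}$. So (13) also holds with $y_i$ in place of $y_i'$.

Given $v\in\mathbb R^p$, take $a=(0,\Gamma^{-1/2}v)$. Then $\|a\|^2=v^\top\Gamma^{-1}v$ and $\langle v,U\rangle=\operatorname{Re}a^\top u_n$. Since $\mathbb Ew_i=1$,
$$\mathbb E\Big[a^\top\sum_iy_i\ \Big|\ X_1,\dots,X_n\Big]=\langle v,\zeta\rangle .$$
Jensen's inequality now gives $\mathbb E\langle v,\bar U-\zeta\rangle^2\le CQ\|a\|^2/n^2$. Combining this with (12) and $\|v\|^2\le p\|a\|^2$ proves (b). $\square$

## C Proof of Theorem 2

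We construct a distribution that nearly matches the empirical moments and is close to $P_{\theta^*+\zeta}$. We then compare it with the MLE, using the information projection identity of Csiszár [3]. In this section $C$ may depend on $\gamma$. The symbols $\mathbb E_*$ and $\omega$ are as in Appendix B.

*Proof.* Optimality of $\hat\theta$ and strong convexity give $\|\hat\theta-\theta^*\|\le\|\hat\mu-\mu^*\|/\gamma$. Also $\mathbb E\|\hat\mu-\mu^*\|^2\le p/n$. With $\tilde\theta=\theta^*+\zeta$, it follows that
$$\mathbb E\|\hat\theta-\tilde\theta\|^2\le C\omega. \tag{14}$$
This proves the first claim when $\omega>1/4$, so assume $\omega\le1/4$.

Write $\bar\phi=\phi-\mu^*$ and $k(x,x')=\bar\phi(x)^\top\Gamma^{-1}\bar\phi(x')$. For independent $X,X'\sim P_{\theta^*}$,
$$|k|\le Q,\qquad\mathbb Ek(X,x)=0,\qquad\mathbb E[k(X,x)k(X,x')]=k(x,x'),\qquad\mathbb Ek(X,X')^2=p .$$
Define $b_i(x)=k(X_i,x)/n$, so that $|b_i|\le\omega\le1/4$, and put
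$$T=\sum_ib_i=\langle\zeta,\bar\phi\rangle,\qquad\rho=\prod_i(1+b_i),\qquad Z=\mathbb E_*\rho,\qquad d\nu=\frac\rho Z\,dP_{\theta^*}.$$

**The moments of $\nu$.** Let $r=\rho-1-T$. By independence,
$$\mathbb E[r(x)r(x')]=\Big(1+\frac{k(x,x')}{n^2}\Big)^n-1-\frac{k(x,x')}n .$$
The right side has absolute value at most $k(x,x')^2/n^2$. Integrating over $x$ and $x'$, and using $\|\bar\phi\|^2\le4p$,
$$\mathbb E(\mathbb E_*r)^2\le\frac p{n^2},\qquad\mathbb E\|\mathbb E_*[\bar\phi r]\|^2\le\frac{4p^2}{n^2}.$$
Since $\mathbb E_*T=0$ and $\mathbb E_*[\bar\phi T]=\hat\mu-\mu^*$, we have $Z=1+\mathbb E_*r$. The mean $\mu_\nu$ of $\phi$ under $\nu$ satisfies
$$\mu_\nu-\hat\mu=\frac{\mathbb E_*[\bar\phi r]-(\hat\mu-\mu^*)\,\mathbb E_*r}{Z}.$$
Let $\mathcal E=\{Z\ge\frac12,\ \|\zeta\|\le1\}$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le C\omega$. The displays above give
$$\mathbb E\big[\|\mu_\nu-\hat\mu\|\mathbf 1_{\mathcal E}\big]\le8p/n. \tag{15}$$

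**The divergence of $\nu$.** Let $R=T-\log\rho$, so that $0\le R\le\sum_ib_i^2$. The density $dP_{\tilde\theta}/d\nu$ is proportional to $e^R$. On $\mathcal E$, therefore,
$$\mathrm{KL}(\nu\|P_{\tilde\theta})=\log\mathbb E_\nu e^R-\mathbb E_\nu R\le\mathbb E_\nu[e^R-1-R]\le\tfrac12\mathbb E_\nu[R^2e^R]\le\mathbb E_*[R^2e^T].$$
For fixed $x$ we have $\sum_i\mathbb Eb_i^2\le\omega$ and $b_i^2\le\omega^2$. By independence, $\mathbb Ee^{2T}\le e^{4\omega}$ and $\mathbb Ee^{R/\omega}\le e^2$. The latter gives $\mathbb ER^4\le C\omega^4$. By Cauchy–Schwarz,
$$\mathbb E\big[\mathrm{KL}(\nu\|P_{\tilde\theta})\mathbf 1_{\mathcal E}\big]\le C\omega^2. \tag{16}$$

**Comparison.** For every $\theta$,
$$\mathcal L_n(\theta)=\mathrm{KL}(\nu\|P_\theta)-\mathrm{KL}(\nu\|h)+\langle\theta,\mu_\nu-\hat\mu\rangle .$$
On $\mathcal E$ the point $\tilde\theta$ lies in $\Theta$. Strong convexity and $\mathrm{KL}(\nu\|P_{\hat\theta})\ge0$ give
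$$\frac\gamma2\|\tilde\theta-\hat\theta\|^2\le\mathcal L_n(\tilde\theta)-\mathcal L_n(\hat\theta)\le\mathrm{KL}(\nu\|P_{\tilde\theta})+\|\tilde\theta-\hat\theta\|\,\|\mu_\nu-\hat\mu\| .$$
Solving this quadratic inequality and using (15) and (16), we find $\mathbb E[\|\tilde\theta-\hat\theta\|\mathbf 1_{\mathcal E}]\le C\omega$. By (14) and Cauchy–Schwarz, the event $\mathcal E^c$ also contributes at most $C\omega$. This proves the first claim.

Each coordinate of $\zeta$ is an average of $n$ independent centered variables, with variance at most $1/\gamma$ and magnitude at most $2\sqrt p/\gamma$. The maximal form of Bernstein's inequality [2, Chapter 2] gives
$$\mathbb E\|\zeta\|_\infty\le C\Big(\sqrt{\frac{\log2p}n}+\frac{\sqrt p\log2p}n\Big).$$
Since $\sqrt p\log 2p\le Cp$, the second claim follows. $\square$

## D Proof of Theorem 3

*Proof.* Given $Y=y$, the features are independent with means $\tanh(\alpha_j+\beta_jy)$. Summing over them shows that
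$$\operatorname{artanh}\mathbb EY=J+\frac12\sum_j\big[\log\cosh(\alpha_j+\beta_j)-\log\cosh(\alpha_j-\beta_j)\big]. \tag{17}$$

**Assumption 1.** Let $\theta\in\Theta$. Since $0\le\log\cosh t\le t^2/2$, equation (17) shows that both labels have probability at least an absolute constant. Also $|\alpha_j\pm\beta_j|\le3$.

Let $f=J'Y+\sum_j(\alpha_j'+\beta_j'Y)Z_j$. Then
$$\mathbb E\operatorname{Var}(f\mid Y)\ge c\|(\alpha',\beta')\|^2,\qquad\operatorname{Var}\mathbb E[f\mid Y]\ge c(J'+b)^2,$$
where
$$b=\frac12\sum_{y=\pm1}y\sum_j(\alpha_j'+\beta_j'y)\tanh(\alpha_j+\beta_jy).$$
By Cauchy–Schwarz, $|b|\le4\|(\alpha',\beta')\|$. Hence $\operatorname{Var}f\ge\gamma_0\|(J',\alpha',\beta')\|^2$ for an absolute constant $\gamma_0$.

**Part (a).** We compare $\theta^*=0$ with a prior on the unit ball. Suppose the resulting mixture law of the sample has $\chi^2$-divergence at most $1$ from the null law. Their total variation distance is then at most $1/2$. If the target has norm $\eta$ under the prior and is zero under the null, thresholding the norm of an estimator at $\eta/2$ gives a test. It follows that the worst-case risk is at least $\eta/8$.

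For the intercept, let $\xi_1,\dots,\xi_m$ be independent uniform signs, and set
$$\alpha_j=\beta_j=\varepsilon\xi_j,\qquad J=-\frac m2\log\cosh2\varepsilon,\qquad\varepsilon^2=\frac14\min\Big\{\frac1{n\sqrt m},\frac1m\Big\}.$$
Then $\frac23m\varepsilon^2\le|J|\le m\varepsilon^2$ and $\|\theta\|\le1$. By (17) the label is uniform. The features are uniform when $Y=-1$, and have means $\xi_jt$ with $t=\tanh2\varepsilon$ when $Y=1$.

Let $N\le n$ be the number of positive labels, and let $\xi'$ be an independent copy of $\xi$. Then
$$1+\chi^2=\mathbb E\prod_j(1+\xi_j\xi_j't^2)^N\le\cosh(nt^2)^m\le e^{mn^2t^4/2}\le e^{1/2}.$$
Since $|J|\ge\frac16\min\{1,\sqrt m/n\}$, the first bound follows.

For the second bound, let the prior set one uniformly chosen $\alpha_j$ equal to $\eta$ and all other parameters to zero, where $\eta^2=\min\{1,\log m/(2n)\}$. Then
$$\chi^2=\frac{(1+\tanh^2\eta)^n-1}m\le\frac{e^{n\eta^2}}m\le1 .$$

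**Part (b).** The hypothesis allows us to assume that $m$, $n/m$ and $m^2/n$ all exceed a large absolute constant. Let $\bar y$ be the mean label. Let $n_\pm$ be the class sizes and $\bar z_{j\pm}$ the feature means within the classes, and put $S_\pm=\sum_j\bar z_{j\pm}^2$.

Under $\theta^*$, the features are uniform signs independent of the labels, and $\mathbb P(Y=1)=3/4$. Given the labels, $S_\pm$ has mean $m/n_\pm$ and variance at most $2m/n_\pm^2$. By Chebyshev's inequality, with probability at least $0.9$,
$$|\bar y-\tfrac12|\le\frac{10}{\sqrt n},\qquad S_+\le\frac{1.4m}n,\qquad\frac{3.9m}n\le S_-\le\frac{4.1m}n .$$
On this event every $\bar z_{j\pm}^2$ is at most $0.01$. By (17), the likelihood equations are solved by $\tanh(\hat\alpha_j\pm\hat\beta_j)=\bar z_{j\pm}$ and
$$\hat J=\operatorname{artanh}\bar y+\frac14\sum_j\big[\log(1-\bar z_{j+}^2)-\log(1-\bar z_{j-}^2)\big].$$
This solution is within $C\sqrt{m/n}\le1$ of $\theta^*$. So it lies in $\Theta$ and equals the MLE. Finally, $t\le-\log(1-t)\le1.01t$ on $[0,0.01]$, which gives
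$$\hat J-J^*\ge\frac{S_--1.01S_+}4-\frac{C}{\sqrt n}\ge\frac m{2n}\ge\frac p{5n}.\qquad\square$$

## E Proof of Lemma 2

*Proof.* In both cases $\Theta$ contains the unit ball around $\theta^*$.

(a) Let $\theta\in\Theta$, and put $W=(D+1)(B+1)$. Given all other spins, each spin has mean at most $\tanh W$ in absolute value.

Let $f=\sum_ua_uX_u+\sum_{uv}a_{uv}X_uX_v$, and let $I$ be an independent set of the graph. Given the spins outside $I$, those inside $I$ are independent. The coefficient of $X_u$ in $f$, for $u\in I$, is $g_u=a_u+\sum_{v\sim u}a_{uv}X_v$. Hence
$$\operatorname{Var}f\ge\operatorname{sech}^2W\sum_{u\in I}\mathbb Eg_u^2 .$$
Each configuration of the neighbors of $u$ has probability at least $(1-\tanh W)^D$ times its probability under the uniform distribution. Therefore
$$\mathbb Eg_u^2\ge(1-\tanh W)^D\Big(a_u^2+\sum_{v\sim u}a_{uv}^2\Big).$$
Partition the vertices into $D+1$ independent sets and average over them. This gives the claim with $\gamma=\operatorname{sech}^2W\,(1-\tanh W)^D/(D+1)$.

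(b) For $\theta\in\Theta$, the tilted law $P_\theta$ is again a mixture of product distributions. Their natural parameters are at most $B+1+\operatorname{artanh}\frac12\le B+2$ in absolute value. The covariance of a mixture dominates the average covariance of its components, so $\Gamma(\theta)\succeq\operatorname{sech}^2(B+2)\,I$. $\square$
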